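\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,hyperref}

\newcommand{\pen}{\operatorname{pen}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oq}{\overline{q}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp Risk Bounds for Robust Estimation\\ in Finite Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ independent observations, we fit a mixture of $K$ densities, the $k$-th of which lies in a VC-subgraph class of dimension $V_k$. Let $D=\sum_kV_k\log_+(n/V_k)$. We build a robust estimator, with values in the model, whose squared Hellinger loss is at most $(1+\eps)D/n$ plus an approximation term and a remainder without logarithmic factor. A second estimator, which may leave the model, halves the leading term. These bounds have the optimal worst-case order for all $n$, $K$ and $V_1,\dots,V_K$. The constants $1$ and $1/2$ are asymptotically optimal as well, in particular when $K$ is fixed. A penalized version selects among models with the same leading constant and, for $K\leq n$, attains the optimal order for every vector of mixing weights.
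\end{abstract}

\section{Introduction}

A finite mixture is a distribution
\begin{equation}\label{eq:mixture}
P_{w,F}=\sum_{k=1}^Kw_kF_k,
\end{equation}
where $w$ lies in the set $\mathcal W_K$ of probability vectors of length $K$ and each $F_k$ is taken from a prescribed \emph{emission model}. For Gaussian emission models with constrained parameters, Hellinger rates were obtained by Genovese \& Wasserman \cite{GW} and Ghosal \& van der Vaart \cite{GV}. Without such constraints the likelihood may be unbounded and the model may have no finite Hellinger net.

Lecestre \cite{Lec} overcame both difficulties with the $\rho$-estimators of Baraud, Birg\'e \& Sart \cite{BBS} and Baraud \& Birg\'e \cite{BB}. He assumed only that the $k$-th emission model is separable and VC-subgraph, with index $V_k$. For $\oV=V_1+\dots+V_K\leq n$, his main theorem bounds the squared Hellinger loss, with probability at least $1-e^{-\xi}$, by an approximation term plus a multiple of
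\begin{equation}\label{eq:old}
\frac{\oV\left[1+\log(Kn/\oV)\right]+\xi}{n}.
\end{equation}
In the explicit form of this bound (Theorem 1 of the 2021 version), the approximation term carries the factor $300$ and the logarithmic term the factor $8.8\times10^5$. We know of no better bound at this level of generality. Compton \& Li \cite{CL} recently obtained Hellinger guarantees for minimum-distance estimators, with fast algorithms but additional logarithmic factors. Compton \emph{et al.} \cite{CLMQZ} obtained the rate $K/n$ when the $F_k$ are known. As for lower bounds, a logarithm is known to be needed for some models with $K=1$; see Birg\'e \& Massart \cite{BM}.

This paper determines what should replace (\ref{eq:old}). Set
\begin{equation}\label{eq:D}
D=\sum_{k=1}^KV_k\log_+\left(\frac n{V_k}\right).
\end{equation}
Our main result replaces (\ref{eq:old}) by $[(1+\eps)(D+\xi)+C(\eps)\oV]/n$ for any $\eps\in(0,1]$. We have $D\leq\oV\log(Kn/\oV)$, and there are models for which the new bound tends to zero while (\ref{eq:old}) does not. An estimator that may leave the model replaces $(1+\eps)D$ by $(1/2+\eps)D$.

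We also prove the corresponding lower bounds. The largest minimax risk over all models with given dimensions is always of order $1\wedge(D+\oV)/n$. When this quantity tends to zero and $\log K=o(\log(n/\oV))$, that risk is equivalent to $D/(2n)$, and to $D/n$ for estimators with values in the model. For equal dimensions the same holds in the opposite regime $\log(n/\oV)=o(\log K)$; between the two regimes our bounds leave a factor of at most $2$. To our knowledge the exact constants are new even for $K=1$. Optimality is meant in the worst case over emission models, and we do not address computation.

The two constants are familiar for a well-specified model made of $M$ densities. There the maximum likelihood estimator has loss at most $(\log M+\xi)/n$, by the union bound used in Barron \& Cover \cite{BC}, and the progressive mixture of Yang \& Barron \cite{YB} has risk at most $\log M/(2n)$. Our task is to keep these constants without finite nets and under misspecification. We combine the clipped likelihood ratio test of Huber \cite{Hub} with the selection rule of Birg\'e's T-estimators \cite{Bir}. The analysis uses a large ghost sample, as in Devroye \cite{Dev} and Catoni \cite{Cat}, on which we apply Haussler's packing bound \cite{Hau} to each component at its own resolution. The weights are handled by a local volume argument, so that they do not contribute to the leading term; a volume argument serves a similar purpose in \cite{CLMQZ}. The factor $1/2$ comes from the geometry behind the theorems of Jung \cite{Jung} and Kirszbraun \cite{Kir}.

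Section \ref{sec:framework} sets out the assumptions. Section \ref{sec:single} presents the estimators, their performance and the lower bounds, and Section \ref{sec:selection} treats model selection. The proofs are in the appendix, in three groups: main results, lower bounds and lemmas.

\section{The statistical framework}\label{sec:framework}

The observations $X_1,\dots,X_n$ are independent, with arbitrary distributions $P_1^*,\dots,P_n^*$ on a measurable space $\mathscr X$. We write
\[
\mathbf P^*=P_1^*\otimes\dots\otimes P_n^*,\qquad P^*=\frac1n\sum_{i=1}^nP_i^*.
\]
The Hellinger distance is given by $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and the loss used in \cite{Lec} is $\mathbf h^2(\mathbf P^*,Q)=\sum_{i=1}^nh^2(P_i^*,Q)$. Distances to a set are infima. By convexity,
\begin{equation}\label{eq:convex}
nh^2(P^*,Q)\leq\mathbf h^2(\mathbf P^*,Q).
\end{equation}
The emission models are given by sets $\overline{\mathcal F}_1,\dots,\overline{\mathcal F}_K$ of real-valued probability densities with respect to a $\sigma$-finite measure $\mu$. We denote by $\sQ_K$ the set of all mixtures (\ref{eq:mixture}) in which $F_k$ has its density in $\overline{\mathcal F}_k$. Our assumptions are those of \cite{Lec}.

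\begin{assumption}\label{a:sep}
Each $\overline{\mathcal F}_k$ has an at most countable subset $\mathcal F_k$ that is dense for the Hellinger distance.
\end{assumption}

\begin{assumption}\label{a:vc}
Each $\overline{\mathcal F}_k$ is VC-subgraph with dimension at most $V_k$, a positive integer. That is, the sets $\{(x,s):f(x)>s\}$, $f\in\overline{\mathcal F}_k$, shatter no subset of $\mathscr X\times\mathbb R$ with $V_k+1$ elements.
\end{assumption}

The VC-index is the dimension plus one, so our upper bounds remain true with indices in place of dimensions. The exact constants refer to dimensions.

We define $D$ by (\ref{eq:D}), with $\log_+=0\vee\log$, and we set
\[
\oV=\sum_{k=1}^KV_k,\qquad \ell_k=V_k\left[1+\log_+(n/V_k)\right],
\]
so that $\sum_k\ell_k=D+\oV$. A density and its distribution are denoted by the same letter, in lower and upper case. We write $Pg=\int g\,dP$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. The notation $C(\eps)$ stands for a constant that depends on $\eps$ alone.

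\section{Estimation on a single mixture model}\label{sec:single}

\subsection{Construction of the estimator}

Let $\cQ_K$ be the countable set of densities $\sum_kw_kf_k$ with $f_k\in\mathcal F_k$ and rational $w\in\mathcal W_K$. The corresponding distributions are dense in $\sQ_K$. Unlike in \cite{Lec}, no lower bound is imposed on the weights.

Fix $\eps\in(0,1]$ and set
\[
\delta=\frac{\eps}{10},\qquad\zeta(r)=\left(\sqrt r\vee\delta\right)\wedge\frac1\delta\quad\text{for }r\in[0,+\infty].
\]
For two densities $q$ and $q'$, let
\[
\mathbf T(q,q')=\sum_{i=1}^n\log\zeta\left(\frac{q'(X_i)}{q(X_i)}\right),
\]
where $0/0=1$ and $a/0=+\infty$ for $a>0$. Note that $\mathbf T(q,q')=-\mathbf T(q',q)$. For $q\in\cQ_K$, define
\begin{equation}\label{eq:upsilon}
\Upsilon(q)=\sup\left\{nh^2(Q,Q'):q'\in\cQ_K,\ \mathbf T(q,q')\geq0\right\}.
\end{equation}
The density of the estimator $\hat P$ is the first $q$, in a fixed enumeration of $\cQ_K$, such that $\Upsilon(q)<\inf\Upsilon+1$.

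\subsection{The performance of the estimator}

\begin{theorem}\label{th:main}
Under Assumptions \ref{a:sep} and \ref{a:vc}, for every $\xi>0$, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:main}
nh^2(P^*,\hat P)\leq\frac{140}{\eps}\,nh^2(P^*,\sQ_K)+(1+\eps)(D+\xi)+C(\eps)\oV.
\end{equation}
Likewise, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:mainbold}
\mathbf h^2(\mathbf P^*,\hat P)\leq\frac{140}{\eps}\,\mathbf h^2(\mathbf P^*,\sQ_K)+(1+\eps)(D+\xi)+C(\eps)\oV.
\end{equation}
\end{theorem}

To compare this with (\ref{eq:old}), we may assume $\oV\leq n$, since both bounds are otherwise trivial. The entropy of the probability vector $(V_k/\oV)_k$ lies between $0$ and $\log K$, hence
\begin{equation}\label{eq:compare}
\oV\log(n/\oV)\leq D\leq\oV\log(Kn/\oV).
\end{equation}
Thus (\ref{eq:mainbold}) implies the bound (\ref{eq:old}) of \cite{Lec}. For $\eps=1/2$, the factors in front of the approximation term and the logarithmic term are $280$ and $3/2$. We have not computed $C(\eps)$.

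The order of magnitude can also improve. Take one emission model of dimension $\lceil n/\log n\rceil$ and $\lceil\sqrt n\rceil$ others of dimension $1$. Then (\ref{eq:old}) stays above $1/2$, whereas $(D+\oV)/n$ is equivalent to $\log\log n/\log n$.

Inequality (\ref{eq:main}) involves the marginals only through their average, as do the bounds of Baraud \cite{Bar} in another setting. This is useful for mixtures. Suppose that, given labels $Z_1,\dots,Z_n$, the $X_i$ are independent with distributions $F_{Z_i}$, where each $F_k$ belongs to its emission model. The labels may be deterministic or arbitrarily dependent. Conditionally on them, $P^*$ is the mixture whose weights are the label frequencies. The approximation term of (\ref{eq:main}) then vanishes, while that of (\ref{eq:mainbold}) may be of order $n$.

\subsection{An estimator outside the model}

For $q\in\cQ_K$, set $\rho(q)=(\Upsilon(q)\vee D)-D/2$. For a finitely supported probability $\pi$ on $\cQ_K$ with rational masses, set
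\[
s_\pi=\sum_q\pi(q)\sqrt q,\qquad\Phi(\pi)=\frac n2\|s_\pi\|^2+\sum_q\pi(q)\rho(q).
\]
Let $\tilde\pi$ be the first such probability, in a fixed enumeration, with $\Phi(\tilde\pi)<\inf\Phi+1/n$. The estimator $\tilde P$ has density $s_{\tilde\pi}^2/\|s_{\tilde\pi}\|^2$.

\begin{theorem}\label{th:improper}
Under Assumptions \ref{a:sep} and \ref{a:vc}, for every $\xi>0$, with probability at least $1-e^{-\xi}$, we have $h^2(P^*,\tilde P)\leq b+2b^2$, where
\[
b=\frac{140}{\eps}\,h^2(P^*,\sQ_K)+\frac{(1/2+\eps)D+(1+\eps)\xi+C(\eps)\oV}{n}.
\]
\end{theorem}

\subsection{Optimality of the bounds}

In this subsection the observations are i.i.d.\ with a distribution in the model. Given $K$ and $V_1,\dots,V_K$, let
\[
R_n=\sup_{\sQ_K}\ \inf_{\check P}\ \sup_{P\in\sQ_K}\E_P\left[h^2(P,\check P)\right].
\]
The first supremum runs over all sample spaces and emission models that satisfy Assumptions \ref{a:sep} and \ref{a:vc}, and the infimum runs over all estimators. We define $R_n^\circ$ in the same way, with $\check P$ restricted to take its values in $\sQ_K$.

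\begin{theorem}\label{th:constants}
Let $K,V_1,\dots,V_K$ depend on $n$ in such a way that $(D+\oV)/n\to0$. Set $D_0=\oV\log\left(K\vee(n/\oV)\right)$ if the $V_k$ are all equal, and $D_0=\oV\log(n/\oV)$ otherwise. Then both $2nR_n$ and $nR_n^\circ$ lie between $(1-o(1))D_0$ and $(1+o(1))D$. In particular,
\[
R_n\sim\frac D{2n}\qquad\text{and}\qquad R_n^\circ\sim\frac Dn
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\log K=o(\log(n/\oV))$;
\item[(ii)] the $V_k$ are all equal and $\log(n/\oV)=o(\log K)$.
\end{itemize}
\end{theorem}

For fixed $K$ and dimensions, this reads $R_n\sim\oV\log n/(2n)$ and $R_n^\circ\sim\oV\log n/n$. Requiring the estimator to be a mixture of the prescribed form therefore costs exactly a factor $2$ in the worst case. For equal dimensions we always have $D_0\geq D/2$. We do not know the exact constants when $\log K$ and $\log(n/\oV)$ are comparable.

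The next bound is non-asymptotic and holds even when the weights are known.

\begin{theorem}\label{th:lower}
For all $n,K,V_1,\dots,V_K$ and every $w\in\mathcal W_K$, there are finite emission models satisfying Assumption \ref{a:vc} such that every estimator $\check P$ satisfies
\[
\max_F\,\E_{P_{w,F}}\left[h^2(P_{w,F},\check P)\right]\geq\frac1{300}\sum_{k=1}^K\left(w_k\wedge\frac{\ell_k}n\right).
\]
\end{theorem}

Take $w_k=\ell_k/(D+\oV)$, and integrate (\ref{eq:main}) with respect to $\xi$ for $\eps=1$. For a universal constant $C$ and all values of the parameters, we obtain
\[
\frac1{300}\left(1\wedge\frac{D+\oV}n\right)\leq R_n\leq R_n^\circ\leq C\left(1\wedge\frac{D+\oV}n\right).
\]
In particular, the factor $K$ inside the logarithm of (\ref{eq:old}) cannot be removed for equal dimensions. This parallels the factor $\log K$ in the VC-dimension of $K$-fold unions, shown to be necessary by Eisenstat \& Angluin \cite{EA}.

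\section{Model selection}\label{sec:selection}

\subsection{Construction and performance of the estimator}

Let $\{\sQ(\theta),\theta\in\Theta\}$ be an at most countable collection of mixture models dominated by $\mu$. Each has its own number of components and its own emission models, which satisfy Assumptions \ref{a:sep} and \ref{a:vc}. Let $\cQ(\theta)$, $D(\theta)$ and $\oV(\theta)$ be the associated objects, and let $\cQ=\bigcup_\theta\cQ(\theta)$. Choose $\Delta:\Theta\to[0,\infty)$ with $\sum_\theta e^{-\Delta(\theta)}\leq1$. With the constant $A=A(\eps)$ of Proposition \ref{prop:key} below, set
\[
\pen(q)=\inf_{\theta:\,q\in\cQ(\theta)}\left\{(1+\delta/2)\left[D(\theta)+\Delta(\theta)\right]+A\oV(\theta)\right\}.
\]
We replace (\ref{eq:upsilon}) by
\[
\Upsilon(q)=\sup\left\{nh^2(Q,Q'):q'\in\cQ,\ \mathbf T(q,q')\geq\pen(q')-\pen(q)\right\}
\]
and define $\hat P$ as before, with $\cQ$ in place of $\cQ_K$.

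\begin{theorem}\label{th:selection}
For every $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
nh^2(P^*,\hat P)\leq\inf_{\theta\in\Theta}\left\{\frac{140}\eps\,nh^2(P^*,\sQ(\theta))+(1+\eps)\left[D(\theta)+\Delta(\theta)+\xi\right]+C(\eps)\oV(\theta)\right\}.
\]
The same statement holds with $\mathbf h^2(\mathbf P^*,\cdot)$ in place of $nh^2(P^*,\cdot)$ on both sides.
\end{theorem}

\subsection{Adaptation to the weights}

Return to the model $\sQ_K$ and assume $K\leq n$. Let $\Theta$ consist of the non-empty subsets $S$ of $\{1,\dots,K\}$, and let $\sQ(S)$ be the mixture model built on the emission models indexed by $S$. Take $\Delta(S)=2$ if $|S|=K$ and $\Delta(S)=|S|\log(2K)$ otherwise.

\begin{corollary}\label{cor:weights}
The resulting estimator satisfies the conclusions of Theorem \ref{th:main}. Moreover, with probability at least $1-e^{-\xi}$,
\[
h^2(P^*,\hat P)\leq C(\eps)\left[\inf_{w,F}\left\{h^2(P^*,P_{w,F})+\sum_{k=1}^K\left(w_k\wedge\frac{\ell_k}n\right)\right\}+\frac\xi n\right].
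\]
\end{corollary}

A single estimator thus matches the lower bound of Theorem \ref{th:lower}, up to a constant factor, for every $w$.

\appendix

\section{Main results}

Throughout the appendix, $c$ and $C$ are positive constants that depend only on $\eps$ and may change from line to line. All the upper bounds rest on the following inequality.

\begin{proposition}\label{prop:key}
There is a constant $A=A(\eps)$ with the following property. Under Assumptions \ref{a:sep} and \ref{a:vc}, for every probability density $\oq$ and every $\xi>0$, with probability at least $1-e^{-\xi}$, all $q\in\cQ_K$ satisfy
\[
\mathbf T(\oq,q)\leq-(1-4\delta)\,nh^2(\oQ,Q)+\frac7\delta\,nh^2(P^*,\oQ)+\left(1+\frac\delta2\right)(D+\xi)+A\oV.
\]
\end{proposition}

\subsection*{Proof of Theorems \ref{th:main} and \ref{th:selection}}

When $\Theta$ has one element and $\Delta=0$, the penalty is constant and Theorem \ref{th:selection} reduces to Theorem \ref{th:main}. We prove the former. Since $\mathbf T$ is antisymmetric,
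\begin{equation}\label{eq:diam}
nh^2(Q,Q')\leq\Upsilon(q)\vee\Upsilon(q')\qquad\text{for all }q,q'\in\cQ.
\end{equation}
Hence $nh^2(\oQ,\hat P)\leq\Upsilon(\oq)+1$ for every $\oq\in\cQ$.

Fix $\theta\in\Theta$ and $\oq\in\cQ(\theta)$, and write $h_0=h(P^*,\oQ)$. Apply Proposition \ref{prop:key} to each model $\theta'$, with $\xi+\Delta(\theta')$ in place of $\xi$. By a union bound, with probability at least $1-e^{-\xi}$, all $q\in\cQ$ satisfy
\[
\mathbf T(\oq,q)\leq-(1-4\delta)\,nh^2(\oQ,Q)+\frac7\delta nh_0^2+\pen(q)+(1+\delta/2)\xi.
\]
On this event, the definition of $\Upsilon$ gives
\begin{equation}\label{eq:U}
\Upsilon(\oq)\leq U:=\frac{(7/\delta)nh_0^2+(1+\delta/2)\left[D(\theta)+\Delta(\theta)+\xi\right]+A\oV(\theta)}{1-4\delta}.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:triangle}
nh^2(P^*,\hat P)\leq(1+1/\delta)nh_0^2+(1+\delta)(U+1).
\end{equation}
Since $\delta=\eps/10\leq1/10$, we have
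\begin{equation}\label{eq:numbers}
\frac{1+\delta}\delta\left(1+\frac7{1-4\delta}\right)\leq\frac{14}\delta=\frac{140}\eps,\qquad\frac{(1+\delta)(1+\delta/2)}{1-4\delta}\leq1+\eps.
\end{equation}
It remains to choose $(\theta,\oq)$ so that the resulting deterministic bound is within $1$ of its infimum. Additive constants are absorbed in $C(\eps)\oV(\theta)$, because $\oV(\theta)\geq1$.

For the loss $\mathbf h$, use the triangle inequality for $\mathbf h$ in (\ref{eq:triangle}), and bound $nh_0^2$ in (\ref{eq:U}) by means of (\ref{eq:convex}).\qed

\subsection*{Proof of Theorem \ref{th:improper}}

Write $\pi(\rho)=\sum_q\pi(q)\rho(q)$. By (\ref{eq:diam}), $nh^2(Q,Q')\leq\rho(q)+\rho(q')$ for all $q,q'\in\cQ_K$. Therefore
\[
n\|s_\pi\|^2=n-\sum_{q,q'}\pi(q)\pi(q')\,nh^2(Q,Q')\geq n-2\pi(\rho),
\]
which means that $\Phi\geq n/2$.

Let $s=s_{\tilde\pi}$ and $\oq\in\cQ_K$. Let $\pi'$ be the mixture of $\tilde\pi$ and the point mass at $\oq$, with weights $1-1/n$ and $1/n$. Then
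\[
-1\leq n\left[\Phi(\pi')-\Phi(\tilde\pi)\right]=n\langle s,\sqrt{\oq}-s\rangle+\tfrac12\|\sqrt{\oq}-s\|^2+\rho(\oq)-\tilde\pi(\rho).
\]
As $\|\sqrt{\oq}-s\|^2\leq2$, we get $n\langle s,\sqrt{\oq}\rangle\geq n\|s\|^2+\tilde\pi(\rho)-\rho(\oq)-2$. It follows that
\[
\frac n2\|s-\sqrt{\oq}\|^2\leq\frac n2-\Phi(\tilde\pi)+\rho(\oq)+2\leq\rho(\oq)+2.
\]

Choose $\oq$ with $nh_0^2\leq nh^2(P^*,\sQ_K)+1$. On the event (\ref{eq:U}), we have $\rho(\oq)\leq U-D/2$, since $U\geq D$. Let $S$ be the finite measure with density $s^2$. By the triangle inequality and (\ref{eq:numbers}),
\[
\frac n2\int\left(\sqrt{dP^*}-\sqrt{dS}\right)^2\leq(1+1/\delta)nh_0^2+(1+\delta)(U+2)-\frac D2\leq nb.
\]
Let $x=h^2(P^*,\tilde P)$. The unit vector $\sqrt{dP^*}$ is at squared distance $1-(1-x)^2$ from the line spanned by $\sqrt{dS}$. Hence $x(2-x)\leq2b$. This gives $x\leq2b$, and then $x\leq b+x^2/2\leq b+2b^2$.\qed

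\subsection*{Proof of Corollary \ref{cor:weights}}

We have $\sum_Se^{-\Delta(S)}\leq e^{-2}+e^{1/2}-1<1$. The choice $S=\{1,\dots,K\}$ in Theorem \ref{th:selection} gives the first claim.

The map $v\mapsto v[1+\log_+(n/v)]$ is non-decreasing, so $\ell_k\geq1+\log n\geq\log(2K)$. Thus $\Delta(S)\leq2\sum_{k\in S}\ell_k$. Given $(w,F)$, take $S=\{k:nw_k>\ell_k\}$. If $S$ is empty, the sum in the statement equals $1$ and there is nothing to prove. Otherwise, deleting the components outside $S$ and renormalizing changes $P_{w,F}$ by at most $\sum_{k\notin S}w_k$ in total variation, and hence in $h^2$. So
\[
h^2(P^*,\sQ(S))\leq2h^2(P^*,P_{w,F})+2\sum_{k\notin S}w_k,
\]
and Theorem \ref{th:selection} gives the result.\qed

\subsection*{Proof of Proposition \ref{prop:key}}

Set $\eta=\delta/10$. For $z\in[\delta,1/\delta]$, define
\[
\varphi(z)=\log\left(z+\eta(z-1)^2\right),\qquad\chi(z)=z-1+2\eta(z-1)^2.
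\]
On this interval, $\varphi(z)-\log z\geq c(z-1)^2$ and $\chi(z)-\log z\leq C(z-1)^2$. We may therefore fix an integer $L\geq1+1/\eta$, depending only on $\eps$, such that
\begin{equation}\label{eq:L}
\varphi(z)-\frac{\chi(z)}L\geq\left(1-\frac1L\right)\log z\qquad\text{for all }z\in[\delta,1/\delta].
\end{equation}

\emph{Step 1: rounding the weights upwards.} For each $q\in\cQ_K$, fix a representation $q=\sum_kw_kf_k$ and set
\begin{equation}\label{eq:round}
j_k=1\vee\left\lceil\frac{nw_k}{V_k}\right\rceil,\qquad q^+=\sum_{k=1}^K\frac{j_kV_k}n\,f_k.
\end{equation}
Then $q^+\geq q$ and $\int(q^+-q)\,d\mu\leq\oV/n$. Let $z_q=\zeta(q^+/\oq)$ on $\{\oq>0\}$ and $z_q=1/\delta$ on $\{\oq=0\}$. Since $\zeta$ is non-decreasing and at most $1/\delta$,
\begin{equation}\label{eq:mono}
\mathbf T(\oq,q)\leq\sum_{i=1}^n\log z_q(X_i).
\end{equation}

\begin{lemma}\label{lem:mean}
For every $q\in\cQ_K$,
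\[
P^*\chi(z_q)\leq-(1-4\delta)h^2(\oQ,Q)+\frac7\delta h^2(P^*,\oQ)+\frac{C\oV}n.
\]
\end{lemma}

By (\ref{eq:mono}) and this lemma, it suffices to show that
\[
Z=\sup_{q\in\cQ_K}\left\{\sum_{i=1}^n\log z_q(X_i)-nP^*\chi(z_q)\right\}
\]
is at most $(1+\delta/2)(D+\xi)+C\oV$ with probability at least $1-e^{-\xi}$.

\emph{Step 2: a large ghost sample.} Let $Y=(Y_{i,l})_{i\leq n,\,l\leq L}$ be independent random variables, with $Y_{i,l}$ distributed according to $P_i^*$. Let $J=(J_1,\dots,J_n)$ be uniform on $\{1,\dots,L\}^n$ and independent of $Y$. We may assume that $X_i=Y_{i,J_i}$. For an array $z\in[\delta,1/\delta]^{n\times L}$, set
\[
\Gamma(z)=\sum_{i=1}^n\varphi(z_{i,J_i})-\frac1L\sum_{i=1}^n\sum_{l=1}^L\chi(z_{i,l}).
\]
Let $G=\sup_q\Gamma(z_q(Y))$, where $z_q$ is applied entrywise.

Given $X=(X_1,\dots,X_n)$ and $J$, the unselected entries of row $i$ still have distribution $P_i^*$. Hence
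\[
\E\left[\Gamma(z_q(Y))\mid X,J\right]=\sum_{i=1}^n\left(\varphi-\frac\chi L\right)(z_q(X_i))-\left(1-\frac1L\right)nP^*\chi(z_q).
\]
By (\ref{eq:L}), it follows that $(1-1/L)Z\leq\E[G\mid X,J]$. Let $\E_J$ denote expectation with respect to $J$ alone.

\begin{lemma}\label{lem:ghost}
For every value of $Y$,
\[
\log\E_J\exp\left(\frac G{1+\eta}\right)\leq(1+2\eta)D+C\oV.
\]
\end{lemma}

By Jensen's inequality, the same bound holds for $\log\E\exp\left((1-1/L)Z/(1+\eta)\right)$. Since $(1-1/L)^{-1}\leq1+\eta$, Markov's inequality gives, with probability at least $1-e^{-\xi}$,
\[
Z\leq(1+\eta)^2\left[(1+2\eta)D+C\oV+\xi\right].
\]
We conclude with $(1+\eta)^2(1+2\eta)\leq1+5\eta=1+\delta/2$.\qed

\section{Lower bounds}

We use two elementary facts.

First, each emission model below has the form $\{f_0+a\ind_S\}$. The function $f_0$ and the number $a$ are fixed, and $S$ ranges over unions of $V_k$ cells from a fixed finite family of disjoint cells. Such a class has dimension at most $V_k$. Indeed, if its subgraphs shatter the points $(x_j,s_j)$, then the sets $S$ shatter the points $x_j$. These must then lie in distinct cells, and one $S$ contains them all.

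Second, let $p$ be a random density taking finitely many values, and let $X$ be an $n$-sample from it. Set $m=\E[\sqrt p\mid X]$. Let $\check P$ be an estimator, and $\check p$ the density of its absolutely continuous part. Then
\begin{equation}\label{eq:bayes}
2\,\E h^2(P,\check P)\geq\E\|\sqrt p-\sqrt{\check p}\|^2=\E\|\sqrt p-m\|^2+\E\|m-\sqrt{\check p}\|^2.
\end{equation}
A \emph{posterior draw} of a random parameter is a copy of it that is conditionally independent given $X$ and has the same conditional distribution. If $p'$ is a posterior draw of $p$, then $\E\|\sqrt p-m\|^2=\E h^2(P,P')$.

\subsection*{Proof of Theorem \ref{th:constants}}

We have $n/\oV\to\infty$, so $\oV=o(D)$ by (\ref{eq:compare}). The upper bounds follow by integrating Theorems \ref{th:main} and \ref{th:improper} with respect to $\xi$, letting $n\to\infty$ and then $\eps\to0$. The term $2b^2$ is negligible because $D/n\to0$. In cases (i) and (ii), we have $D_0\sim D$ by (\ref{eq:compare}).

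The lower bounds use uniform distributions with a hidden hole. In the next lemma, everything except $\gamma$ may depend on $n$.

\begin{lemma}\label{lem:holes}
Let $\mu$ be a probability. Let $H$ be a random set taking finitely many values, all of measure $\tau$, and let $p_H=\ind_{H^c}/(1-\tau)$. Assume that $\tau\to0$, that $n\tau\to\infty$ and that, for some $\gamma>0$ and an independent copy $H'$ of $H$,
\begin{equation}\label{eq:overlap}
\log\E\exp\left((1+\gamma)\,n\,\mu(H\cap H')\right)=o(n\tau).
\end{equation}
Then every estimator based on an $n$-sample from $P_H$ satisfies $\E h^2(P_H,\check P)\geq(1/2-o(1))\tau$. If its density always vanishes on a set of measure at least $\tau$, then $\E h^2(P_H,\check P)\geq(1-o(1))\tau$.
\end{lemma}

Fix $\gamma>0$. In both constructions below, the measures of the supports of the $K$ components add up to $1-\tau$. Every element of $\sQ_K$ therefore vanishes on a set of measure at least $\tau$, and Lemma \ref{lem:holes} will give
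\begin{equation}\label{eq:tau}
\min\{2R_n,R_n^\circ\}\geq(1-o(1))\tau.
\end{equation}

\emph{First construction.} Let $y=n/\oV$, $N=\lceil(1+\gamma)^2y/\log y\rceil$ and $\tau=1/N$. Split $[0,1)$ into $\oV$ blocks of equal length, and each block into $N$ cells of equal length. Allot $V_k$ blocks to component $k$. Its emission model consists of the uniform distributions on these blocks with one cell removed from each.

Let $H$ consist of one cell per block, chosen uniformly and independently. Then $P_H\in\sQ_K$, with weights $V_k/\oV$. For large $n$ we have $(1+\gamma)y/N\leq\log N$, so the expectation in (\ref{eq:overlap}) is at most
\[
\left(1+N^{-1}e^{(1+\gamma)y/N}\right)^{\oV}\leq2^{\oV}.
\]
Moreover $n\tau\sim(1+\gamma)^{-2}\,\oV\log(n/\oV)$. Hence the assumptions of the lemma hold, and so does (\ref{eq:tau}).

\emph{Second construction.} It remains to treat those $n$ for which all the $V_k$ equal some $V$ and $K>n/\oV$. Along these, $K\to\infty$. Set
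\[
\tau=\frac{\oV\log K}{(1+\gamma)n},
\]
which is at most $D/n$ and so tends to $0$. Let $\mu$ be the uniform distribution on $\{1,\dots,\oV\}\times[0,1]^K$. The $k$-th emission model consists of the uniform distributions on the sets $\{(j,x):j\in I,\ x_k>\tau\}$ with $|I|=V$.

Let $\sigma$ be uniform among the maps $\{1,\dots,\oV\}\to\{1,\dots,K\}$ that take each value $V$ times, and let $H=\{(j,x):x_{\sigma(j)}\leq\tau\}$. Then $P_H\in\sQ_K$, with equal weights.

Let $\sigma'$ be an independent copy of $\sigma$, and let $M$ be the number of $j$ with $\sigma(j)=\sigma'(j)$. We have $\mu(H\cap H')\leq\tau^2+\tau M/\oV$. The two maps agree on a given set of $i$ indices with probability at most $V^i(\oV-i)!/\oV!$. Expanding $K^M=\prod_j\left(1+(K-1)\ind_{\sigma(j)=\sigma'(j)}\right)$ gives
\[
\E K^M\leq\sum_{i=0}^{\oV}\binom{\oV}i(KV)^i\,\frac{(\oV-i)!}{\oV!}\leq e^{\oV}.
\]
The left-hand side of (\ref{eq:overlap}) is thus at most $(1+\gamma)n\tau^2+\oV=o(n\tau)$, and (\ref{eq:tau}) holds again.

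Letting $\gamma\to0$ in both constructions completes the proof.\qed

\subsection*{Proof of Theorem \ref{th:lower}}

Components with $w_k=0$ play no role, so we assume that all weights are positive. Set
\[
u_k=w_k\wedge\frac{\ell_k}n,\qquad N_k=\left\lceil\frac8{u_k}\right\rceil,\qquad\beta_k=\frac1{V_kN_k},\qquad W=\sum_{k=1}^K\frac1{N_k}.
\]
Then $\frac19\sum_ku_k\leq W\leq\frac18$. The number $y=nu_k/V_k$ satisfies
\[
y\leq1+\log_+(y/u_k)\leq1+y/2+\log(1/u_k).
\]
Hence $y\leq2\log N_k$, and
\begin{equation}\label{eq:beta}
n\beta_k\leq\frac y8\leq\frac14\log N_k.
\end{equation}

Let $\mu$ be the Lebesgue measure on $[0,1)^K$. Split the $k$-th axis into $V_k$ blocks, each made of $N_k$ cells of length $\beta_k$. The parameter $\sigma=(\sigma_{k,j})$ selects one cell in block $j$ of axis $k$, for all $k$ and $j$. Let $S_k$ be the union of the cells selected on axis $k$; it has length $1/N_k$. The $k$-th emission model consists of the functions
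\[
x\mapsto1+\frac{\ind_{S_k}(x_k)-1/N_k}{w_k},
\]
which are densities because $1/N_k\leq w_k$. The mixture with weights $w$ has density
\[
p_\sigma(x)=1-W+\sum_{k=1}^K\ind_{S_k}(x_k).
\]

Consider two parameters $\sigma$ and $\sigma'$. For each $k$, take the set of $x$ such that $x_k\in S_k\triangle S_k'$ and $x_l\notin S_l\cup S_l'$ for all $l\neq k$. These sets are disjoint, and the $k$-th has measure at least $1-2W$ times the length of $S_k\triangle S_k'$. On each of them, one density equals $1-W$ and the other equals $2-W$. Therefore
\begin{equation}\label{eq:assouad}
h^2(P_\sigma,P_{\sigma'})\geq\frac34(\sqrt2-1)^2\sum_{k,j}\beta_k\ind_{\sigma_{k,j}\neq\sigma_{k,j}'}.
\end{equation}

Now let $\sigma$ be uniform and let $\sigma'$ be a posterior draw. Fix $(k,j)$ and condition on the other coordinates of $\sigma$. Denote by $p_1,\dots,p_{N_k}$ the possible densities and by $I_1,\dots,I_{N_k}$ the cells of the block. The density $p_0=p_l-\ind_{I_l}(x_k)+\beta_k$ does not depend on $l$ and is at least $7/8$. Thus $\int p_l^2/p_0\,d\mu\leq1+8\beta_k/7$.

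Let $\pi_l(X)$ be the probability that $\sigma_{k,j}'=l$ given $X$. By the Cauchy--Schwarz inequality and (\ref{eq:beta}), the conditional probability that $\sigma_{k,j}'=\sigma_{k,j}$ is
\[
\frac1{N_k}\sum_lP_l^{\otimes n}\pi_l\leq\left(\frac1{N_k}\sum_lP_0^{\otimes n}\pi_l^2\right)^{1/2}e^{4n\beta_k/7}\leq N_k^{-1/2+1/7}\leq\frac12.
\]
With (\ref{eq:bayes}) and (\ref{eq:assouad}), this gives
\[
\E h^2(P_\sigma,\check P)\geq\frac12\,\E h^2(P_\sigma,P_{\sigma'})\geq\frac3{16}(\sqrt2-1)^2\,W\geq\frac1{300}\sum_{k=1}^Ku_k,
\]
which proves the theorem.\qed

\section{Lemmas}

\subsection*{Proof of Lemma \ref{lem:mean}}

Write $h=h(\oQ,Q)$ and $h_0=h(P^*,\oQ)$. On $\{\oq>0\}$, let $y=\sqrt{q/\oq}$ and $z=\zeta(q/\oq)$. Then $\oQ(y-1)=-h^2$ and $\oQ(y-1)^2\leq2h^2$. Moreover,
\[
|z-1|\leq|y-1|,\qquad z-y\leq(\delta-y)_+\leq\delta(y-1)^2,\qquad|\chi(z)|\leq1.2\,|z-1|.
\]
It follows that $\oQ\chi(z)\leq-(1-2.4\delta)h^2$ and $\oQ\chi^2(z)\leq3h^2$.

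The function $\zeta$ is Lipschitz with constant $1/(2\delta)$, so $\oQ|z_q-z|\leq\oV/(2\delta n)$. Both $\chi$ and $\chi^2$ are Lipschitz on $[\delta,1/\delta]$. Hence $g=\chi(z_q)$ satisfies
\[
\oQ g\leq-(1-2.4\delta)h^2+C\oV/n,\qquad\oQ g^2\leq3h^2+C\oV/n.
\]
Finally, $|g|\leq1.2/\delta$ everywhere, so that
\begin{align*}
P^*g-\oQ g&=\int g\left(\sqrt{dP^*}-\sqrt{d\oQ}\right)^2+2\int g\sqrt{d\oQ}\left(\sqrt{dP^*}-\sqrt{d\oQ}\right)\\
&\leq\frac{2.4}\delta h_0^2+2\sqrt{2h_0^2\,\oQ g^2}\ \leq\ \frac{6.4}\delta h_0^2+\frac\delta2\,\oQ g^2.
\end{align*}
The last two displays give the result.\qed

\subsection*{Proof of Lemma \ref{lem:ghost}}

We use the following result of Haussler \cite[Corollary 3]{Hau}. Let $\mathcal G$ be a VC-subgraph class of $[0,1]$-valued measurable functions with dimension at most $V$, let $\nu$ be a probability and let $u\in(0,1]$. Then $\mathcal G$ contains a $u$-net for the $L_1(\nu)$-distance with at most $e(V+1)(2e/u)^V$ elements. For $V\geq1$, the logarithm of this number is at most $V\log(1/u)+4V$.

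The array $Y$ is fixed. We denote by $|\cdot|_1$ and $|\cdot|_2$ the unnormalized $\ell_1$ and $\ell_2$ norms of arrays. Set $B=\delta^{-2}$, so that $\zeta$ is constant on $[B,+\infty]$.

\emph{Step 1: covering the components.} The integers $j_k$ in (\ref{eq:round}) lie between $1$ and $m_k=\lceil n/V_k\rceil$, and
\begin{equation}\label{eq:grid}
\sum_{k=1}^K\log m_k\leq D+K.
\end{equation}
Write $j_k=2^{a_k}t_k$, with $a_k$ a non-negative integer and $t_k\in[1,2)$. The number of possible vectors $a=(a_k)$ is at most
\[
\prod_{k=1}^K(1+\log_2m_k)\leq\prod_{k=1}^KCm_k^\eta\leq e^{\eta D+CK}.
\]
For each $a$, the vector $t=(t_k)$ ranges over a set $\mathcal T_a\subset[1,2)^K$, and $|\mathcal T_a|\leq e^{D+K}$ by (\ref{eq:grid}).

Define
\[
g_k=B\wedge\frac{2^{a_k}V_kf_k}{n\oq}\quad\text{on }\{\oq>0\},\qquad g_k=B\quad\text{on }\{\oq=0\}.
\]
Then $z_q=\zeta(\sum_kt_kg_k)$, since both sides equal $1/\delta$ wherever some $g_k$ equals $B$. For fixed $a_k$ and $x$, the value $g_k(x)$ is a non-decreasing function of $f_k(x)$. The class of the functions $g_k/B$, for $f_k\in\mathcal F_k$, therefore has dimension at most $V_k$.

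Apply Haussler's bound to this class, with $\nu$ the empirical measure of $Y$ and $u=1\wedge(V_k/n)$. We obtain at most $\exp(V_k\log_+(n/V_k)+4V_k)$ arrays $v_k\in[0,B]^{n\times L}$ such that each $g_k(Y)$ is within $\ell_1$-distance $BLV_k$ of one of them.

Let $\mathcal M$ be the set of all resulting tuples $(a,v_1,\dots,v_K)$. Since $K\leq\oV$,
\begin{equation}\label{eq:M}
\log|\mathcal M|\leq(1+\eta)D+C\oV.
\end{equation}
Let $\mathcal Z$ be the set of arrays $\zeta(\sum_kt_kv_k)$ with $(a,v)\in\mathcal M$ and $t\in\mathcal T_a$. Then $|\mathcal Z|\leq|\mathcal M|e^{D+K}$. Each $z_q(Y)$ is within $\ell_1$-distance $C\oV$ of $\mathcal Z$, and $\Gamma$ is $C$-Lipschitz for this distance. Therefore
\begin{equation}\label{eq:finite}
G\leq\max_{z\in\mathcal Z}\Gamma(z)+C\oV.
\end{equation}
A union bound over $\mathcal Z$ would make the weights contribute to the leading term. The next two steps avoid this.

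\emph{Step 2: a coarser net for the weights.} Fix $(a,v)\in\mathcal M$, and let $I$ be the set of entries at which $\sum_kv_k<B$. Outside $I$, the array $\zeta(\sum_kt_kv_k)$ equals $1/\delta$ for all $t\in\mathcal T_a$. The restrictions $r(t)$ of $\sum_kt_kv_k$ to $I$ have entries in $[0,2B]$ and lie in a linear space of dimension at most $K$.

Let $\mathcal T'\subset\mathcal T_a$ be a maximal subset such that the vectors $r(t)$, $t\in\mathcal T'$, are more than $\sqrt K$ apart for $|\cdot|_2$. Comparing volumes shows that a ball of radius $(j+1)\sqrt K$ contains at most $(2j+3)^K$ of these vectors. Also, $|\zeta(r)-1|\geq c|r-1|$ for $r\in[0,2B]$. Grouping the $t\in\mathcal T'$ according to the integer part $j$ of $|r(t)-1|_2/\sqrt K$, we get
\[
\sum_{t\in\mathcal T'}\exp\left(-\frac\eta{2L}\Big|\zeta\Big(\sum_kt_kv_k\Big)-1\Big|_2^2\right)\leq\sum_{j\geq0}\left[(2j+3)e^{-cj^2}\right]^K\leq e^{CK}.
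\]
Collect the arrays $\zeta(\sum_kt_kv_k)$, $t\in\mathcal T'$, over all $(a,v)\in\mathcal M$. They form a set $\mathcal Z'$ with
\begin{equation}\label{eq:kraft}
\sum_{z'\in\mathcal Z'}\exp\left(-\frac\eta{2L}|z'-1|_2^2\right)\leq|\mathcal M|e^{CK}.
\end{equation}
By maximality, and since $\zeta$ is Lipschitz, we can assign to each $z\in\mathcal Z$ some $z'\in\mathcal Z'$ with $|z-z'|_2^2\leq CK$. None of these choices depends on $J$.

\emph{Step 3: exponential moments.} For any array $z$ and any row $i$,
\[
\E_Je^{\varphi(z_{i,J_i})}=1+\frac1L\sum_{l=1}^L\left[\chi(z_{i,l})-\eta(z_{i,l}-1)^2\right].
\]
Independence and the inequality $1+x\leq e^x$ give $\E_Je^{\Gamma(z)}\leq\exp(-\eta|z-1|_2^2/L)$. By (\ref{eq:kraft}),
\begin{equation}\label{eq:S1}
\E_Je^{S_1}\leq|\mathcal M|e^{CK},\qquad\text{where }S_1=\max_{z'\in\mathcal Z'}\left\{\Gamma(z')+\frac\eta{2L}|z'-1|_2^2\right\}.
\end{equation}

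For $z\in\mathcal Z$ and its assigned $z'$, set $d=\varphi(z)-\varphi(z')$ and
\[
R(z)=\sum_{i=1}^n\left(d_{i,J_i}-\frac1L\sum_{l=1}^Ld_{i,l}\right).
\]
The summands are independent and centered, and the squares of their ranges add up to at most $4|d|_2^2\leq CK$. Hoeffding's lemma gives $\E_Je^{R(z)/\eta}\leq e^{CK}$. Hence
\begin{equation}\label{eq:S2}
\E_Je^{S_2/\eta}\leq|\mathcal M|e^{D+CK},\qquad\text{where }S_2=\max_{z\in\mathcal Z}R(z).
\end{equation}

We have the identity
\[
\Gamma(z)-\Gamma(z')=R(z)+\frac1L\sum_{i,l}\left[(\varphi-\chi)(z_{i,l})-(\varphi-\chi)(z_{i,l}')\right].
\]
The function $\varphi-\chi$ is smooth on $[\delta,1/\delta]$ and its derivative vanishes at $1$. For $x$ and $x'$ in this interval, it follows that
\[
|(\varphi-\chi)(x)-(\varphi-\chi)(x')|\leq C|x-x'|\left(|x'-1|+|x-x'|\right)\leq\frac\eta2(x'-1)^2+C(x-x')^2.
\]
With (\ref{eq:finite}), this yields $G\leq S_1+S_2+C\oV$. By H\"older's inequality, (\ref{eq:S1}) and (\ref{eq:S2}),
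\begin{align*}
\log\E_Je^{G/(1+\eta)}&\leq\frac1{1+\eta}\log\E_Je^{S_1}+\frac\eta{1+\eta}\log\E_Je^{S_2/\eta}+C\oV\\
&\leq\log|\mathcal M|+\eta D+C\oV.
\end{align*}
The lemma follows from (\ref{eq:M}).\qed

\subsection*{Proof of Lemma \ref{lem:holes}}

Let $\pi(x)=\PP(x\in H\mid X)$, and let $H''$ be a posterior draw of $H$. Then $\E\|\pi\|^2=\E\mu(H\cap H'')$. We first show that this quantity is $o(\tau)$. We use the planting argument of \cite{AC}, as is done for group testing in \cite{CG}.

Let $\Lambda_H=p_H^{\otimes n}$, and let $\Lambda$ be its average over $H$, which is the density of $X$. The triple $(H,H'',X)$ has density $\Lambda_H\Lambda_{H''}/\Lambda$ with respect to the product of the law of $(H,H')$ and $\mu^{\otimes n}$. Fix $u>0$. Since $\PP(\Lambda(X)\leq u)\leq u$,
\[
\PP\left(\mu(H\cap H'')>u\tau\right)\leq u+\frac1u\,\E\left[\ind_{\mu(H\cap H')>u\tau}\left(\int p_Hp_{H'}\,d\mu\right)^n\right].
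\]
For large $n$,
\[
\int p_Hp_{H'}\,d\mu=\frac{1-2\tau+\mu(H\cap H')}{(1-\tau)^2}\leq1+\left(1+\frac\gamma2\right)\mu(H\cap H').
\]
By (\ref{eq:overlap}), the expectation above is then at most $\exp(-\gamma un\tau/2+o(n\tau))$, which tends to $0$. As $\mu(H\cap H'')\leq\tau$, we get $\E\|\pi\|^2\leq(2u+o(1))\tau$. Since $u$ is arbitrary, $\E\|\pi\|^2=o(\tau)$.

We now apply (\ref{eq:bayes}), with $m=(1-\pi)/\sqrt{1-\tau}$. Its first term is
\[
\E\|\sqrt{p_H}-m\|^2=\frac{\tau-\E\|\pi\|^2}{1-\tau}=(1+o(1))\tau,
\]
which proves the first claim. If $\check p$ vanishes on a set $E$ with $\mu(E)\geq\tau$, then
\[
\|m-\sqrt{\check p}\|\geq\|(1-\pi)\ind_E\|\geq\sqrt\tau-\|\pi\|.
\]
The second term of (\ref{eq:bayes}) is then at least $\tau-2\sqrt\tau\,\E\|\pi\|=(1-o(1))\tau$, which proves the second claim.\qed

\end{document}
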